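# The Optimal Error Exponent of Weighted Guruswami–Sudan Decoding of Concatenated Codes with Random Linear Inner Codes of Rate at Least 1/10

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-trial error/erasure decoding of a concatenated code with an outer Reed–Solomon (RS) code approaches Forney's error exponent as the number of trials grows. This holds for both Bounded Minimum Distance (BMD) and Guruswami–Sudan (GS) outer decoders. We ask how much more the GS algorithm can achieve with arbitrary weights computed from the inner syndromes. We consider long codes, a random linear inner code and the binary symmetric channel, and we judge success by the GS decoding condition. We prove a closed-form lower bound on the residual codeword error probability for any subexponential number of trials. For inner rates of at least 1/10 bit, a single trial attains this bound in the exponent. Its exponent exceeds Forney's, expurgation included, whenever the inner rate is below the critical rate. For every inner rate $R$ below the capacity $C$ and every outer rate $r$, the sphere-packing value $(1-r)E_{\rm sp}(R)$ is attainable if and only if $E_{\rm sp}(R)\le C-R$.

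## I. Introduction

*Multi-trial error/erasure (MTEE)* decoding runs the outer decoder of a concatenated code several times, with different sets of inner decisions erased [1], [2]. Senger, Sidorenko, Bossert and Zyablov [3] optimize the erasing thresholds for outer decoders with an arbitrary error/erasure tradeoff and apply the result to the GS algorithm [4]. As the number of trials grows, their GS and BMD decoders approach the same limit, Forney's exponent $(1-r)E_{\rm G}(R)$. Here $r$ is the outer rate and $E_{\rm G}(R)$ is Gallager's exponent [5] at the inner rate $R$. They conclude that GS trials can always be replaced by sufficiently many BMD trials.

Our aim is to find the best exponent that the GS algorithm can deliver in this scheme. We keep the *binary symmetric channel (BSC)*, the outer RS code, and the convention of [3] that success is judged by the decoding condition of the outer list decoder. As inner code we take a random linear block code, which attains Gallager's exponent. We allow each trial to use arbitrary interpolation weights, as in Kötter–Vardy decoding [6], provided that they are computed from the inner syndromes.

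We bound the exponent of all such strategies with subexponentially many trials by an explicit quantity $\mathcal E$. We then show that one trial attains $\mathcal E$ if the inner rate is at least 1/10 bit, or if $E_{\rm sp}(R)\le C-R$. Below the critical rate, $\mathcal E$ is strictly larger than Forney's exponent, so no number of erasing trials can replace this one trial. When $E_{\rm sp}(R)\le C-R$, it is also optimal among all outer decoders that rely on subexponential lists of inner candidates.

The closest earlier work is by Guruswami and Sudan [7], [8] and by Guruswami, Håstad, Sudan and Zuckerman [9]. They use weights that decrease linearly with the inner distance, and bound their Euclidean norm to obtain a worst-case decoding radius. Our weights have the same shape. The new ingredients are a sharp large-deviation estimate for their norm, the resulting exponent, and the matching converse. Chernoff bounds for algebraic soft decoding on a given channel appear in [10], [11], and exponentially many trials are studied in [12]. To our knowledge, Forney's exponent was the best known for polynomial-time decoding of the scheme considered here.

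Other improvements change the code. Multilevel concatenation gives the Blokh–Zyablov exponent [2], [13]. List recovery up to capacity is possible for folded RS codes [14] and, by recent work, for RS codes over prime fields [15], [16]. These algorithms do not cover the RS codes over $\mathbb F_{2^m}$ used here.

Section II describes the codes and the decoding strategies. Section III proves the lower bounds on the error probability, and Section IV shows that one trial meets them. Section V compares the result with threshold erasing, and Section VI concludes the paper.

## II. Weighted Decoding of Concatenated Codes

Logarithms are natural. We write $H$ for the binary entropy, $D$ for the Kullback–Leibler divergence, $|\cdot|$ for the Hamming weight and $\|\cdot\|$ for the Euclidean norm.

Fix $0<R<\ln 2$ and $0<r<1$. Let $\delta<1/2$ be the Gilbert–Varshamov distance, $H(\delta)=\ln2-R$. The BSC has crossover probability $0<p<\delta$, so that $R<C=\ln2-H(p)$. Put
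$$
L:=\ln\frac{1-p}{p},\qquad E_{\rm sp}:=D(\delta\|p)=\delta L-\ln(1-p)-H(\delta).
$$

The inner code $\mathcal C\subseteq\mathbb F_2^n$ is spanned by $m:=\lfloor (nR-3\ln n)/\ln2\rfloor$ independent uniform vectors $\mathbf b_1,\dots,\mathbf b_m$. Its rate tends to $R$, and $q:=2^m$ satisfies
$$
\frac{\exp(nR)}{2n^3}\le q\le\frac{\exp(nR)}{n^3}.\tag{1}
$$
A statement holds for *almost all* inner codes if its probability tends to one as $n\to\infty$. The $\mathbf b_i$ are linearly independent for almost all inner codes, and we assume this throughout.

The outer code is a (generalized) RS code over $\mathbb F_q$ with length $N\le q$, dimension $K+1$ and distance $d=N-K$. We let $N\to\infty$ and $K/N\to r$ as $n\to\infty$. Every outer symbol is encoded by the same $\mathbb F_2$-linear bijection $\mathbb F_q\to\mathcal C$. The channel adds independent error patterns $\mathbf e_1,\dots,\mathbf e_N$, each with distribution $P(\mathbf e)=p^{|\mathbf e|}(1-p)^{n-|\mathbf e|}$.

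The syndrome of the received block $\mathbf y_j$ determines the coset $\mathbf e_j+\mathcal C$. A *trial* assigns a weight $w_j(\mathbf e)\ge0$ to every pattern $\mathbf e$ of this coset, and thereby to the outer symbol with inner codeword $\mathbf y_j+\mathbf e$. The trial *succeeds* if
$$
\sum_j w_j(\mathbf e_j)>\Big(K\sum_j\|w_j\|^2\Big)^{1/2}.\tag{2}
$$
This is the decoding condition of the weighted GS algorithm with unbounded multiplicities [4], [6].

A *$z$-trial strategy* is any map from the $N$ cosets to $z$ weight assignments. Its *residual codeword error probability* $P_e$ is the probability that no trial succeeds. Exponents are normalized by the total length $nN$. Some restriction on the map is necessary, since otherwise it could decode the whole code by exhaustive search. Ours still allows the weights of one block to depend on all other syndromes.

An error/erasure trial puts weight one on the coset leader of each unerased block. Then (2) is the GS decoder capability function used in [3], and it is implied by the BMD condition. Threshold erasing with either decoder is therefore covered by our lower bounds.

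We will verify (2) through an additive condition, which also keeps the list size bounded. Define the *loss* of block $j$ by
$$
\Delta_j:=1-2w_j(\mathbf e_j)+\|w_j\|^2 .
$$
An erasure has loss $1$ and an error has loss $2$. Splitting unit weight evenly between the true pattern and one competitor has loss only $1/2$.

**Lemma 1.** *Let $\ell$ be a positive integer and suppose that $\sum_j\Delta_j\le d-4N/\ell$. Then (2) holds. Moreover, the GS algorithm with multiplicities $\mu=\max\{0,\lfloor\ell w\rfloor-1\}$ finds the transmitted codeword in a list of fewer than $\ell$ codewords.*

*Proof.* The hypothesis reads
$$
2\sum_jw_j(\mathbf e_j)\ge K+\sum_j\|w_j\|^2+4N/\ell ,
$$
which implies (2) by the inequality of arithmetic and geometric means.

Interpolation imposes $\sum\mu(\mu+1)/2\le\frac{\ell^2}2\sum_j\|w_j\|^2$ linear constraints. There are at least $\ell S-K\ell(\ell-1)/2$ monomials of $Y$-degree below $\ell$ and $(1,K)$-weighted degree below $S$. Take the least $S$ for which this expression exceeds the number of constraints. Then a nonzero interpolation polynomial exists, and every codeword with total multiplicity at least $S$ is among its roots [4].

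Since $\mu\ge\ell w-2$, the total multiplicity $S'$ of the transmitted codeword satisfies $\ell S'\ge\frac{\ell^2}2(K+\sum_j\|w_j\|^2)$. Hence $S'\ge S$. ∎

## III. Lower Bounds on the Residual Error Probability

We first define the exponent. For $0\le s\le\delta$ and $x\ge0$ let
$$
J(s):=H(\delta)-H(\delta-s),\qquad g(x):=\max_{0\le s\le\delta}\big(xs-J(s)\big).
$$
The function $J$ is convex and strictly increasing, with $J(0)=0$. It satisfies
$$
D(\delta-s\|p)=E_{\rm sp}-Ls+J(s).\tag{3}
$$
Put $L_0:=\ln\frac{1-\delta}{\delta}$. Then $g=0$ on $[0,L_0]$, and for $x\ge L_0$
$$
g(x)=D\Big(\delta\,\Big\|\,\frac1{1+e^x}\Big),\qquad g'(x)=\delta-\frac1{1+e^x}.
$$
In particular $g(L)=E_{\rm sp}$. Our exponent is
$$
\mathcal E:=E_{\rm sp}-rL^2\max_{\sqrt r L\le x\le L}\frac{g(x)}{x^2}.\tag{4}
$$

**Lemma 2.** *There is a number $L_*>L_0$ with the following properties.*

*(a) The ratio $g(x)/x^2$ increases strictly on $[L_0,L_*]$ and decreases strictly beyond $L_*$. We have $L\le L_*$ if and only if $E_{\rm sp}\le C-R$.*

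*(b) For $x_1\ge L_*$ put $\gamma:=g'(x_1)/(2x_1)$ and $\alpha:=g(x_1)-\gamma x_1^2$. Then $\alpha\ge0$, with equality for $x_1=L_*$. For all $x\ge0$ and $0\le s\le\delta$,*
$$
g(x)\le\alpha+\gamma x^2,\qquad J(s)\ge\frac{s^2}{4\gamma}-\alpha .\tag{5}
$$

*Proof.* On $[L_0,\infty)$ let $\psi(x):=xg'(x)-2g(x)$, which has the sign of $(g/x^2)'$. We have $\psi(L_0)=0$, $\psi'(L_0)>0$, $\psi''=xg'''<0$ and $\psi\to-\infty$. So $\psi$ has exactly one zero $L_*>L_0$, where it changes from positive to negative. Furthermore
$$
\psi(L)=(\delta-p)L-2E_{\rm sp}=C-R-E_{\rm sp}.
$$
This proves (a).

In (b) we have $\alpha=-\psi(x_1)/2\ge0$. Let $h(x):=g(x)-\gamma x^2$. Its derivative is negative on $(0,L_0]$, is strictly concave on $[L_0,\infty)$, and vanishes at $x_1$. It is positive somewhere in $(L_0,x_1)$, because $h(L_0)<0\le h(x_1)$. Thus $h$ first decreases, then increases up to $x_1$, and then decreases. Hence $h\le\max\{h(0),h(x_1)\}=\alpha$. The bound on $J$ follows from $J(s)\ge xs-g(x)$ at $x=s/(2\gamma)$. ∎

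By part (a), definition (4) takes the explicit form
$$
\mathcal E=\begin{cases}
(1-r)E_{\rm sp}, & L\le L_*,\\[2pt]
E_{\rm sp}-r(L/L_*)^2g(L_*), & L_*\le L\le L_*/\sqrt r,\\[2pt]
E_{\rm sp}-g(\sqrt rL), & L\ge L_*/\sqrt r .
\end{cases}\tag{6}
$$

The lower bounds use a change of measure, as in Haroutunian's proof of the sphere-packing bound [17]. For a distribution $Q$ on $\mathbb F_2^n$, let $c(Q)$ be the largest value of $\|\pi\|^2$, where $\pi$ ranges over the conditional distributions of $Q$ on cosets of $\mathcal C$.

**Lemma 3.** *Fix $\eta>0$ and let $\ln z=o(N)$. If $\sum_{j=1}^Nc(Q_j)\le N(r-2\eta)$, then every $z$-trial strategy satisfies*
$$
-\ln P_e\le(1+o(1))\Big(\sum_jD(Q_j\|P)+\ln2\Big).\tag{7}
$$

*Proof.* Draw the $\mathbf e_j$ independently from the $Q_j$ and condition on their cosets. This fixes the weights. Consider a trial with $w^2:=\sum_j\|w_j\|^2>0$, since a trial with zero weights fails.

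The variables $w_j(\mathbf e_j)\in[0,\|w_j\|]$ are independent. By the Cauchy–Schwarz inequality, their sum has mean at most $w\sqrt{N(r-2\eta)}$. For large $n$ we have $K\ge N(r-\eta)$, so (2) requires the sum to exceed its mean by $w\eta\sqrt N/2$. By Hoeffding's inequality this has probability at most $\exp(-N\eta^2/2)$.

The event $F$ that all $z$ trials fail therefore has probability $1-o(1)$ under $Q:=\prod_jQ_j$. The data processing inequality gives $\sum_jD(Q_j\|P)\ge Q(F)\ln(1/P_e)-\ln2$. ∎

The next lemma provides the noise that we will use. It hides the true pattern in a coset with one light vector and many vectors just beyond the Gilbert–Varshamov radius.

**Lemma 4.** *Fix $0<s<\delta$, $0\le a\le1$ and $0<\eta<1/2-\delta$. For almost all inner codes there is a distribution $Q$ with $c(Q)\le a^2+\eta$ and*
$$
D(Q\|P)\le n\big(E_{\rm sp}+J(s)-aLs+\eta L+o(1)\big).
$$

*Proof.* Let $t:=\lfloor(\delta-s)n\rfloor$ and $t':=\lfloor(\delta+\eta)n\rfloor$. Call a vector of weight $t$ *good* if its coset contains no other vector of weight $t$ and at least $1/\eta$ vectors of weight $t'$.

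For fixed $\mathbf e$, the $q-1$ vectors $\mathbf e+\sum_iu_i\mathbf b_i$ with $\mathbf u\ne\mathbf 0$ are uniform and pairwise independent. By (1), the expected number of them with weight $t$ tends to zero. The number with weight $t'$ has mean tending to infinity and variance at most its mean. So each vector of weight $t$ is good with probability $1-o(1)$. By Markov's inequality, at least half of them are good for almost all inner codes.

Define $Q$ as follows. Choose a good vector uniformly. Keep it with probability $a$, and otherwise replace it by a uniformly chosen vector of weight $t'$ in its coset.

Distinct good vectors lie in distinct cosets. Hence $c(Q)\le a^2+\eta$, and the entropy of $Q$ is at least $nH(\delta-s)-o(n)$. The mean weight under $Q$ is at most $n(\delta-as+\eta)$. The claim follows from $-\ln P(\mathbf e)=L|\mathbf e|-n\ln(1-p)$. ∎

**Theorem 1.** *Fix $\varepsilon>0$ and let $\ln z=o(N)$. For almost all inner codes, every $z$-trial strategy has*
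$$
P_e\ge\exp\big(-nN(\mathcal E+\varepsilon)\big).
$$

*Proof.* Let $x_0>L_0$ attain the maximum in (4), and put $a:=x_0/L\in[\sqrt r,1]$. Choose a small $\eta>0$.

In $\lfloor N(r-3\eta)/a^2\rfloor\le N$ blocks, use Lemma 4 with this $a$ and with $s=g'(x_0)$. For this choice $aLs-J(s)=g(x_0)$. In the other blocks use Lemma 4 with parameters $0$ and $\eta$ in place of $a$ and $s$. Then $\sum_jc(Q_j)\le N(r-2\eta)$ and
$$
\frac1{nN}\sum_jD(Q_j\|P)\le E_{\rm sp}-\frac r{a^2}g(x_0)+O(\eta)+o(1)=\mathcal E+O(\eta)+o(1).
$$
Lemma 3 completes the proof. ∎

A second bound holds for every linear inner code, and also for outer decoders other than GS. Call a decoder *list-based* if it computes from the cosets a list of $\exp(o(n))$ patterns for each block, and fails whenever at most $K$ of these lists contain the true pattern. Recall that $K$ symbols do not determine an outer codeword. A list recovery algorithm as strong as those of [14]–[16] would give a decoder of this kind.

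**Theorem 2.** *Fix $\varepsilon>0$, let $\ln z=o(N)$, and let $n$ be large. For every linear inner code of dimension $m$, every $z$-trial strategy and every list-based decoder fails with probability at least*
$$
\exp\big(-nN((1-r)E_{\rm sp}+\varepsilon)\big).
$$

*Proof.* For small $\eta>0$ let $t':=\lfloor(\delta+\eta)n\rfloor$ and $M:=\binom n{t'}/2^{n-m+1}$. The number $M$ grows exponentially in $n$. At least half of the vectors of weight $t'$ lie in cosets that contain at least $M$ such vectors. Let $Q_0$ be uniform on these vectors. Then
$$
c(Q_0)\le1/M,\qquad D(Q_0\|P)\le n\big(E_{\rm sp}+O(\eta)+o(1)\big).
$$

Use $Q_0$ in $\lceil N(1-r+3\eta)\rceil$ blocks and $P$ in the others. Since $c(P)\le1$, Lemma 3 proves the claim for strategies.

For a list-based decoder, each block drawn from $Q_0$ has its true pattern listed with probability $o(1)$. By Markov's inequality, with probability $1-o(1)$ at most $N(r-2\eta)\le K$ lists in total contain the true pattern. Data processing again gives (7). ∎

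## IV. Dealing with Several Candidates per Block

We now consider one trial with weights proportional to
$$
s(\mathbf e):=\max\{0,\ \delta-|\mathbf e|/n\}.\tag{8}
$$
Condition (2) is invariant under scaling, so this rule depends on neither $p$ nor $r$.

The proof of Theorem 1 used cosets in which the noise favors only one light vector. To match it, we must show that cosets with several light vectors are no more harmful. We first bound how often they occur. The argument is the potential method of [9], in the high-probability form of Li and Wootters [18]. A potential that depends on the distances also appears in [19]. Define
$$
W(\mathbf e):=\sum_{\mathbf e'\in\mathbf e+\mathcal C}J(s(\mathbf e')),\qquad
V(\mathbf e):=D\big(|\mathbf e|/n\,\|\,p\big)+W(\mathbf e)-J(s(\mathbf e)).
$$

**Lemma 5.** *For almost all inner codes,*
$$
\sum_{\mathbf e}P(\mathbf e)\exp(nV(\mathbf e))\le4n^3,\qquad 
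\max_{\mathbf e}W(\mathbf e)\le J(\delta)+\frac{\ln(4n^3)}n .
$$

*Proof.* Let $f(\mathbf e):=\exp\big(n(H(\delta)-H(|\mathbf e|/n))\big)$ for all $\mathbf e\in\mathbb F_2^n$. Define
$$
F_0:=1+2f,\qquad F_i(\mathbf y):=F_{i-1}(\mathbf y)F_{i-1}(\mathbf y+\mathbf b_i).
$$
Let $T_i$ be the average of $F_i-1$ over $\mathbb F_2^n$. Summing over the $n+1$ Hamming weights gives $T_0\le2(n+1)\exp(-nR)$, so $n^2qT_0\le4$ by (1).

The difference $T_i-2T_{i-1}$ is the average of $(F_{i-1}(\mathbf y)-1)(F_{i-1}(\mathbf y+\mathbf b_i)-1)$. It is nonnegative, and its mean over $\mathbf b_i$ is $T_{i-1}^2$. With probability at least $1-m/n^2$, it is at most $n^2T_{i-1}^2$ for every $i$. In that case $1+n^2T_i\le(1+n^2T_{i-1})^2$, and so
$$
1+n^2T_m\le(1+n^2T_0)^q\le e^4 .
$$
Thus $T_m\le1$ for $n\ge8$.

The function $F_m$ is constant on cosets. The sum of its values over the cosets is at most $2^{n-m+1}\le4n^3\exp(nH(\delta))$. On one coset its value is
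$$
\prod_{\mathbf e}(1+2f(\mathbf e))\ge\sum_{\mathbf e}f(\mathbf e)\prod_{\mathbf e'\ne\mathbf e}(1+f(\mathbf e')).
$$
Since $1+f(\mathbf e')\ge\exp(nJ(s(\mathbf e')))$, we obtain
$$
\sum_{\mathbf e\in\mathbb F_2^n}\exp\Big(n\big(W(\mathbf e)-J(s(\mathbf e))-H(|\mathbf e|/n)\big)\Big)\le4n^3 .
$$
The summand equals $P(\mathbf e)\exp(nV(\mathbf e))$, which proves the first claim.

A coset with $W>0$ contains a vector with $s(\mathbf e)>0$. Its summand is $\exp(n(W(\mathbf e)-H(\delta)))$. As $H(\delta)=J(\delta)$, the second claim follows. ∎

Lemma 5 charges each light vector the exponent $J(s)$, whereas the decoding condition sees the Euclidean norm of the weights. The following inequality shows that a single vector is the cheapest way to produce a given norm. It is the only place where we restrict the inner rate.

**Lemma 6.** *Let $R\ge(\ln2)/10$. If $\mathbf s=(s_1,\dots,s_k)\in[0,\delta]^k$ and $\sum_iJ(s_i)\le J(\delta)$, then*
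$$
\|\mathbf s\|\le\delta\qquad\text{and}\qquad J(\|\mathbf s\|)\le\sum_iJ(s_i).
$$

*Proof.* It suffices to show that
$$
J(t)\le J(at)+J(bt)\qquad\text{for }0<t\le\delta,\quad a,b>0,\quad a^2+b^2=1.\tag{9}
$$
Indeed, induction then gives the second claim whenever $\|\mathbf s\|\le\delta$. If we had $\|\mathbf s\|>\delta$, scaling $\mathbf s$ down to norm $\delta$ would give $J(\delta)<\sum_iJ(s_i)$, a contradiction.

For $x\le1$ let
$$
\chi(x):=x+(1-x)\ln(1-x)=x^2\int_0^1\frac{1-u}{1-ux}\,du .
$$
Direct calculation gives
$$
J(t)=L_0t+\delta\,\chi\Big(\frac t\delta\Big)+(1-\delta)\,\chi\Big(\frac{-t}{1-\delta}\Big).
$$
The last term divided by $t^2$ decreases in $t$, so this term satisfies (9) by itself.

For the other two terms put $x:=t/\delta\le1$. The series
$$
\chi(x)-\chi(ax)-\chi(bx)=\sum_{i\ge2}\frac{1-a^i-b^i}{i(i-1)}\,x^i
$$
has nonnegative coefficients, so it is at most $x$ times its value at $1$. It remains to prove $1-\chi(a)-\chi(b)\le L_0(a+b-1)$. With $A:=1-a$ and $B:=1-b$, this reads
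$$
\frac{-A\ln A-B\ln B}{1-A-B}\le1+L_0 .\tag{10}
$$

Let $\theta:=A/(A+B)$ and $y:=\sqrt{2\theta(1-\theta)}\in(0,1/\sqrt2]$. The relation $a^2+b^2=1$ gives $(1-A-B)^2=2AB$, hence $A+B=1/(1+y)$. The left side of (10) is therefore $(H(\theta)+\ln(1+y))/y$. Topsøe's inequality [20] states that $H(\theta)\le\ln2\cdot(4\theta(1-\theta))^{1/\ln4}$. So the left side of (10) is at most
$$
\sqrt2\,\ln2\cdot(\sqrt2\,y)^{1/\ln2-1}+\frac{\ln(1+y)}y .
$$
On $(0,1/\sqrt2]$, the first term has derivative at least $2(1-\ln2)>1/2$, and the second has derivative at least $-1/2$. The maximum is thus at $y=1/\sqrt2$, where the value is $\sqrt2\ln(2+\sqrt2)<1.74$.

Finally, $R\ge(\ln2)/10$ implies $\delta<0.32$ and hence $L_0>0.75$. This proves (10). ∎

We can now prove the main theorem.

**Theorem 3.** *Suppose that $R\ge(\ln2)/10$ or that $E_{\rm sp}\le C-R$. Fix $\varepsilon>0$. For almost all inner codes, the single trial with weights (8) has*
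$$
P_e\le\exp\big(-nN(\mathcal E-\varepsilon)\big).
$$
*The same bound holds for the probability that the GS algorithm misses the transmitted codeword, with multiplicities and list size bounded independently of $n$ and $N$.*

*Proof.* Use the weights $s(\cdot)/\sigma$ with a constant $\sigma>0$. The loss of a block is then a function $\Delta(\mathbf e)$ of its error pattern. We will choose $\sigma$ and a constant $\beta>0$ such that, uniformly in $\mathbf e$,
$$
\beta\Delta(\mathbf e)\le V(\mathbf e)+\beta(1-r)-\mathcal E+o(1).\tag{11}
$$
Given (11), Markov's inequality for $\exp(n\beta\sum_j\Delta(\mathbf e_j))$ and Lemma 5 yield
$$
\Pr\Big(\sum_j\Delta(\mathbf e_j)>d-\frac{4N}\ell\Big)\le\exp\Big(-nN\Big(\mathcal E-\frac{4\beta}\ell-o(1)\Big)\Big).
$$
Both claims then follow from Lemma 1 with any fixed $\ell>4\beta/\varepsilon$.

*Case 1: $L\le L_*$.* Take $\sigma:=\delta-p$ and $\beta:=E_{\rm sp}$. By (6), it suffices to show $\beta\Delta\le V$.

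Taylor's formula gives $D(u\|v)=(u-v)^2\kappa(u,v)$, where
$$
\kappa(u,v):=\int_0^1\frac{(1-t)\,dt}{v_t(1-v_t)},\qquad v_t:=(1-t)v+tu .
$$
The function $\kappa$ is nonincreasing in each argument for $u,v\le1/2$. Put $\tau:=\min\{|\mathbf e|/n,\delta\}$. Since $\beta/\sigma^2=\kappa(\delta,p)$, we have
$$
\beta\Delta(\mathbf e)=\kappa(\delta,p)\,(\tau-p)^2+\kappa(\delta,p)\sum_{\mathbf e'\in\mathbf e+\mathcal C,\ \mathbf e'\ne\mathbf e}s(\mathbf e')^2 .
$$
The first term is at most $D(\tau\|p)\le D(|\mathbf e|/n\,\|\,p)$.

For the second term apply Lemma 2(b) with $x_1=L_*$, and put $p_*:=1/(1+e^{L_*})\le p$. Here $\alpha=0$, $\delta-p_*=2\gamma L_*$ and $D(\delta\|p_*)=\gamma L_*^2$. Hence
$$
\frac1{4\gamma}=\kappa(\delta,p_*)\ge\kappa(\delta,p).
$$
By (5), the second term is at most $W(\mathbf e)-J(s(\mathbf e))$. This proves (11).

*Case 2: $L>L_*$.* By Lemma 2(a) and the hypothesis, $R\ge(\ln2)/10$. Apply Lemma 2(b) with $x_1=\max\{L_*,\sqrt rL\}$, and take $\sigma:=2\gamma L$ and $\beta:=\gamma L^2$. In both of the last two cases of (6),
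$$
\mathcal E=E_{\rm sp}-\alpha-\beta r.\tag{12}
$$
With $\Phi^2:=\sum_{\mathbf e'\in\mathbf e+\mathcal C}s(\mathbf e')^2$, we have
$$
\beta\Delta(\mathbf e)=\beta-Ls(\mathbf e)+\frac{\Phi^2}{4\gamma}.
$$

Let $\zeta:=J(\delta)/(J(\delta)+n^{-1}\ln(4n^3))=1-o(1)$. Convexity of $J$ and Lemma 5 give
$$
\sum_{\mathbf e'\in\mathbf e+\mathcal C}J(\zeta s(\mathbf e'))\le\zeta W(\mathbf e)\le J(\delta).
$$
Lemma 6 now shows that $\zeta\Phi\le\delta$ and $J(\zeta\Phi)\le W(\mathbf e)$. Together with (5), this gives $\Phi^2/(4\gamma)\le W(\mathbf e)+\alpha+o(1)$.

We also have $V(\mathbf e)\ge E_{\rm sp}-Ls(\mathbf e)+W(\mathbf e)$. For $|\mathbf e|\le\delta n$ this is (3). For $|\mathbf e|>\delta n$ it holds because $s(\mathbf e)=0$ and $D(|\mathbf e|/n\,\|\,p)\ge E_{\rm sp}$. Therefore
$$
\beta\Delta(\mathbf e)\le V(\mathbf e)+\beta+\alpha-E_{\rm sp}+o(1),
$$
which is (11) by (12). ∎

The weights can be computed by running through the $q$ inner codewords in each block. For an outer code of full length, the whole decoder thus takes time polynomial in $nN$.

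**Corollary 1.** *Consider almost all inner codes and strategies with $\exp(o(N))$ trials.*

*(a) If $R\ge(\ln2)/10$, the optimal exponent is $\mathcal E$, and one trial attains it.*

*(b) For every $0<R<C$, the exponent $(1-r)E_{\rm sp}$ is attainable if and only if $E_{\rm sp}\le C-R$. In that case one trial attains it, and neither another linear inner code of the same rate nor a list-based decoder gives a larger exponent.*

*Proof.* Combine Theorems 1–3. For the necessity in (b), Lemma 2(a) and (4) give $\mathcal E<(1-r)E_{\rm sp}$ whenever $L>L_*$. ∎

## V. Numerical Results – One GS Trial Can Beat Any Number of Erasing Trials

Suppose that a strategy puts weight only on the inner *maximum likelihood (ML)* decisions, as all erasing strategies do. If $d$ of these decisions are wrong, at most $K$ terms on the left of (2) are nonzero. Every trial then fails by the Cauchy–Schwarz inequality. The ML exponent of almost all linear codes is Gallager's exponent $E_{\rm G}$, expurgation included [21]. So no erasing strategy exceeds $(1-r)E_{\rm G}$ for these codes.

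At or above the critical rate we have $E_{\rm G}=E_{\rm sp}$, and Theorem 2 shows that the limit found in [3] cannot be improved. The inner rate is below the critical rate exactly when $L_0<L/2$. In that range, with $Z:=2\sqrt{p(1-p)}=1/\cosh(L/2)$,
$$
E_{\rm G}=\min_{\delta\le\omega\le1}\big(H(\delta)-H(\omega)-\omega\ln Z\big)=
\begin{cases}H(\delta)-\ln(1+Z),&\delta\le\frac Z{1+Z},\\[2pt]-\delta\ln Z,&\delta\ge\frac Z{1+Z}.\end{cases}\tag{13}
$$
We show that the gain is then strict, and that a strict gain remains when the decoder must output a single codeword.

**Corollary 2.** *Let $R$ be below the critical rate. Then $\mathcal E>(1-r)E_{\rm G}$. Suppose also that the hypothesis of Theorem 3 holds, and let the decoder output the listed codeword closest to the received word. For almost all inner codes, there are column multipliers for the outer code with which this decoder has error exponent at least*
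$$
\min\{\mathcal E,\ (1-r)(E_{\rm G}+R)\}-\varepsilon .
$$

*Proof.* We first show that
$$
\mathcal E\ge(1-r)\min\{E_{\rm sp},\ (\delta-p)L/2\}.\tag{14}
$$
For $L\le L_*$ this follows from (6). Otherwise apply Lemma 2(b) with $x_1=L$. For $x\ge\sqrt rL$ it gives $rL^2g(x)/x^2\le\alpha+\gamma rL^2$. Hence $\mathcal E\ge(1-r)\gamma L^2=(1-r)(\delta-p)L/2$.

Now fix $p$ and let $\delta$ increase from its critical value. At that value $E_{\rm sp}=E_{\rm G}$ and $g(L/2)=0$, so convexity gives $(\delta-p)L/2=g'(L)L/2\ge g(L)=E_{\rm G}$. Beyond it, the two terms in (14) have $\delta$-derivatives $L-L_0>L/2$ and $L/2$. By (13), the derivative of $E_{\rm G}$ is $L_0$ or $\ln\cosh(L/2)$, and both are below $L/2$. This proves the first claim.

The decoder errs only if the transmitted codeword is not listed, or if another codeword is at least as close to the received word. Theorem 3 bounds the first event for all column multipliers.

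For the second event, Markov's inequality shows that almost all inner codes have at most $n^2q2^{-n}\binom nt$ words of each weight $t\ge1$. By (1), they then have no nonzero word of weight at most $\delta n$, and
$$
\Omega:=\sum_{\mathbf x\in\mathcal C\setminus\{\mathbf 0\}}Z^{|\mathbf x|}\le\exp(-nE_{\rm G})\le1 .
$$
The outer code has at most $(q-1)^{i-d+1}$ codewords with a given support of size $i\ge d$. Averaged over independent uniform nonzero column multipliers, the union Bhattacharyya bound is therefore at most
$$
\sum_{i=d}^N\binom Ni(q-1)^{i-d+1}\Big(\frac\Omega{q-1}\Big)^i\le2^N\,\Omega^d\,(q-1)^{1-d}.
$$
The right side has exponent at least $(1-r)(E_{\rm G}+R)$, and some choice of multipliers is no worse than the average. ∎

Consider the rates of the example in [3], an inner rate of 1/2 bit and $r=143/255$. The inner rate is below the critical rate for $p<0.015$. We find $L_*\approx6.14$, so one trial attains the sphere-packing value down to $p\approx0.00215$. Table I evaluates the asymptotic formulas. As $p\to0$, the ratio of $\mathcal E$ to Forney's exponent tends to $2/(1+\sqrt r)$.

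**Table I.** Exponents in nats per channel use, for inner rate 1/2 bit and $r=143/255$.

| $p$ | Limit of erasing, $(1-r)E_{\rm G}$ | One weighted trial, $\mathcal E$ | Theorem 2, $(1-r)E_{\rm sp}$ |
|---|---|---|---|
| $0.02$ | 0.045 | 0.045 | 0.045 |
| $0.005$ | 0.094 | 0.106 | 0.106 |
| $0.001$ | 0.133 | 0.179 | 0.182 |
| $0.0001$ | 0.189 | 0.254 | 0.293 |

## VI. Conclusions

We determined the best error exponent allowed by the GS decoding condition for an outer RS code, a random linear inner code of rate at least 1/10 bit, and the BSC. It is given by (6). One trial with weights (8) attains it, and subexponentially many trials with weights computed from the inner syndromes cannot improve it. Below the critical rate, the common limit of BMD and GS decoding observed in [3] is therefore caused by keeping only one candidate per inner block.

For inner rates below 1/10 bit, we obtained the optimum only when $E_{\rm sp}\le C-R$. In the remaining range Theorem 1 still holds, but we have not shown that it is tight, because inequality (9) fails at low rates. It also remains open whether tailbiting inner codes of short memory attain $\mathcal E$.
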